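# A Free and Stable Economy: Which Pay Schemes Guarantee an Equilibrium?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demeze-Jouatsa, Pongou and Tondji (2021) show that four principles of justice, which single out the Shapley value, are sufficient for a pure-strategy Nash equilibrium to exist in every finite economy. We give a condition that is necessary and sufficient. We study pay schemes that depend only on who is active and on what each group of active agents would produce. We assume only *liability*: at some level of surplus, some active agent would rather withdraw. Such a scheme guarantees an equilibrium if and only if one ranking of teams, the same for all economies, always has an equilibrium at its top. We then turn to *balanced* schemes, which divide the whole surplus among the active agents. With $n\ge2$ agents, the largest share of the maximal surplus that a balanced scheme can guarantee at its best equilibrium is the root $\rho_n\in(1/2,1)$ of $\rho^{n+1}=(1-\rho)^n$. This share falls to $1/n$ if unproductive agents must earn nothing. Under anonymity, marginality or continuity, no positive share can be guaranteed.

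**Keywords:** Market justice; Pay schemes; Pure strategy Nash equilibrium; Potential games; Price of stability.

> *"Justice is the first virtue of social institutions, as truth is of systems of thought."*
> Rawls (1971, p. 3)

## 1 Introduction

A rule for sharing surplus also determines the game that producers play. If that game has no pure equilibrium, then every agreement on who does what will tempt someone to break it. Demeze-Jouatsa, Pongou and Tondji (2021), henceforth DPT, prove that this never happens in a finite economy whose pay scheme obeys four principles:

1. **Anonymity:** names play no role in pay.
2. **Local efficiency:** payments add up to the surplus.
3. **Unproductivity:** an agent who never adds anything is paid zero.
4. **Marginality:** pay does not fall when marginal contributions rise.

Exactly one scheme obeys all four, the Shapley pay scheme. DPT note that their condition is only sufficient, and that the equilibrium it delivers can be inefficient. This leaves two questions:

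- **A:** Exactly which pay schemes guarantee an equilibrium?
- **B:** How productive an equilibrium can a pay scheme guarantee?

We ask them for schemes that see only the current *team*, meaning the set of active agents and the surplus that each group of them would produce alone. The schemes of DPT's existence theorems are of this kind.

Our main result answers question A for every such scheme that satisfies liability, a condition met by all balanced schemes and by DPT's schemes with taxation. The scheme guarantees an equilibrium if and only if teams can be ranked so that, in every economy, the highest-ranked team is an equilibrium (Theorem 1). No linearity, continuity, monotonicity or symmetry is assumed. DPT's two existence theorems are special cases. The ranking is weaker than a potential: with three or more agents, some schemes that guarantee an equilibrium allow profitable deviations to cycle with no way out (Example 2).

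Next, we answer question B for balanced schemes. We construct one under which every economy has an equilibrium producing at least the share $\rho_n>1/2$ of the maximal surplus. We use the ranking to prove that no balanced scheme guarantees more (Theorem 2). Finally, we compute how much of this guarantee survives each principle of justice (Theorem 3). Under the Shapley pay scheme, none of it does.

Section 2 sets up the model. Sections 3 and 4 treat existence and efficiency, and Section 5 brings back the principles of justice. Section 6 gives applications, Section 7 discusses earlier work, and Section 8 concludes. Theorem 3 is proved in the Appendix.

## 2 A free economy and its pay scheme: definitions

### 2.1 A free economy

Fix a set of agents $N=\{1,\dots,n\}$ with $n\ge2$. An *economy* consists of finite action sets $X_i$, reference actions $o_i\in X_i$, and a technology $f:X\to\mathbb R$ with $f(o)=0$, where $X=\times_{i}X_i$. We write $f^*=\max_X f\ge0$.

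The agents *active* at $x$ form the set $N^x=\{i:x_i\ne o_i\}$. An agent *withdraws* by switching to $o_i$. For $T\subseteq N$, the *sub-profile* $x^T$ agrees with $x$ on $T$ and with $o$ elsewhere.

**Definition 1.** A *team* is a pair $\tau=(S,v)$, where $S\subseteq N$ is its set of members and $v:2^S\to\mathbb R$ satisfies $v(\emptyset)=0$. Its *surplus* is $w(\tau)=v(S)$. For $T\subseteq S$, the *sub-team* $\tau|T$ has members $T$ and the restriction of $v$. We put $\tau_{-i}=\tau|(S\setminus\{i\})$.

Every team is a sub-team of itself, and $\tau_{-i}=\tau$ if $i$ is not a member. A profile $x$ forms the team $\tau(x)$ with members $N^x$ and $v(T)=f(x^T)$. Thus $\tau(x^T)=\tau(x)|T$ for $T\subseteq N^x$.

### 2.2 Pay schemes

**Definition 2.** A *pay scheme* $\phi$ assigns a vector $\phi(\tau)\in\mathbb R^N$ to each team. An *equilibrium* of an economy is a pure Nash equilibrium of the game with payoffs $\phi_i(\tau(x))$. The scheme *guarantees an equilibrium* if every economy has one. For $\rho\in(0,1]$, it *guarantees the share $\rho$* if every economy has an equilibrium $x$ with $f(x)\ge\rho f^*$.

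Pay therefore cannot depend on the names of actions, or on the output of actions that nobody took. All our results concern schemes in this sense. We use the following properties, where $\tau=(S,v)$ is arbitrary.

- **Liability.** If $S\neq\emptyset$, the single number $v(S)$ can be changed so that the resulting team $\tau'$ has $\phi_i(\tau')<\phi_i(\tau'_{-i})$ for some $i\in S$.
- **Balance.** $\sum_{i\in S}\phi_i(\tau)=v(S)$, and $\phi_i(\tau)=0$ for $i\notin S$.
- **Anonymity.** Permuting the members of a team permutes their pay in the same way.
- **Unproductivity.** If $i\in S$ and $v(T\cup\{i\})=v(T)$ for all $T\subseteq S\setminus\{i\}$, then $\phi_i(\tau)=0$.
- **Marginality.** If $i\in S$ and $v(T\cup\{i\})-v(T)\ge v'(T\cup\{i\})-v'(T)$ for all $T\subseteq S\setminus\{i\}$, then $\phi_i(S,v)\ge\phi_i(S,v')$.
- **Continuity.** $\phi(S,v)$ is continuous in $v$.

Balance implies liability: set $v(S)=-1$, so that some member is paid less than zero.

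The *Shapley pay scheme* $Sh$ pays the members their Shapley values in $v$ and pays zero to everyone else. It is the only scheme obeying the four principles (DPT, Proposition 1, extending Shapley, 1953, and Young, 1985). DPT's schemes with taxation are
$$ES^\alpha_i=\alpha\,Sh_i+(1-\alpha)\,w/n,\qquad \alpha\in[0,1].$$
They satisfy liability, because each member's pay is affine in $v(S)$ with positive slope.

## 3 Equilibrium existence in a free economy

### 3.1 Deviations as moves between teams

A deviation by agent $i$ leaves $\tau_{-i}$ unchanged. This lets us describe incentives without referring to an economy.

**Definition 3.** A team $\sigma$ *improves on* $\tau$ if, for some $i\in N$,
$$\sigma_{-i}=\tau_{-i}\quad\text{and}\quad\phi_i(\sigma)>\phi_i(\tau).$$
A *closed family* is a nonempty finite set $K$ of teams that contains all sub-teams of its elements. A team $\tau\in K$ is *stable in $K$* if no element of $K$ improves on it.

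We write $\langle\tau,\sigma,\dots\rangle$ for the smallest closed family containing the listed teams. A *ranking* is a strict total order $\succ$ on the set of all teams, and $\operatorname{top}K$ denotes the highest element of $K$. The teams formed in an economy make up a closed family $\tau(X)$.

### 3.2 Existence of an equilibrium: a characterization

**Theorem 1.** *For a pay scheme $\phi$ that satisfies liability, the following are equivalent.*

*(a) $\phi$ guarantees an equilibrium.*

*(b) Every closed family has a stable element.*

*(c) There is a ranking such that, whenever $\sigma$ improves on $\tau$, some sub-team of $\sigma$ or of $\tau$ ranks strictly above $\tau$.*

*(d) There is a ranking such that, in every economy, every profile $x$ with $\tau(x)=\operatorname{top}\tau(X)$ is an equilibrium.*

*The implications (b) $\Rightarrow$ (c) $\Rightarrow$ (d) $\Rightarrow$ (a) hold for all pay schemes.*

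A potential would require $\sigma$ itself to rank above $\tau$. Condition (c) asks less, and the theorem says that this weaker requirement is exactly what is needed.

The difficulty in proving necessity is that profiles form a product set, whereas a closed family has no such structure. The first lemma shows that any closed family can nevertheless be simulated by an economy. Its random construction adapts the extension-property argument of Fagin (1976).

**Lemma 1.** *Let $\phi$ satisfy liability and let $K$ be a closed family. There is an economy in which*

*(i) every team of $K$ is formed at some profile, and*

*(ii) the team formed at any equilibrium belongs to $K$ and is stable in $K$.*

*Proof.* Put $k=|K|$ and $p=k^{-2^{n-1}}$. Choose an integer $h\ge1$ with
$$nk(h+1)^n(1-p)^h<1.$$
Let $X_i=\{0,1,\dots,h\}$ and $o_i=0$.

**Step 1: labels.** Give each profile $x\ne o$ a label $\ell(x)$ drawn uniformly and independently from $K$. Label $o$ with the empty team.

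A *request* is a triple $(x,i,\sigma)$ in which $x_i=0$ and $\sigma\in K$ has members $N^x\cup\{i\}$. An action $a\in\{1,\dots,h\}$ *serves* the request if $y=(x_{-i},a)$ satisfies
$$\ell(y^{T\cup\{i\}})=\sigma|(T\cup\{i\})\quad\text{for all }T\subseteq N^x.$$
This prescribes at most $2^{n-1}$ labels, each to be a given element of $K$. It therefore has probability at least $p$. Different actions $a$ involve disjoint sets of labels, so a request is unserved with probability at most $(1-p)^h$. There are at most $nk(h+1)^n$ requests. Hence some labeling serves all of them, and we fix one.

**Step 2: coherent profiles.** Call $x$ *coherent* if $\ell(x)$ has members $N^x$ and $\ell(x^T)=\ell(x)|T$ for all $T\subseteq N^x$. The profile $o$ is coherent, and so is every sub-profile of a coherent profile. We claim:

> (E) If $x$ is coherent, $\sigma\in K$ and $\sigma_{-i}=\ell(x)_{-i}$, then some coherent $y$ has $y_{-i}=x_{-i}$ and $\ell(y)=\sigma$.

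Indeed, $x'=(x_{-i},0)$ is coherent and has label $\sigma_{-i}$. If $i$ is not a member of $\sigma$, take $y=x'$. Otherwise take $y=(x_{-i},a)$, where $a$ serves $(x',i,\sigma)$. The sub-profiles of $y$ in which $i$ is active have the required labels because $a$ serves the request. The others have them because $x'$ is coherent.

**Step 3: the technology.** Define $f(x)$ by induction on $|N^x|$. If $x$ is coherent, put $f(x)=w(\ell(x))$. If it is not, then $N^x\neq\emptyset$, and all values of $\tau(x)$ other than $f(x)$ are already fixed. Use liability to choose $f(x)$ so that some active agent gains strictly by withdrawing.

Now $\tau(x)=\ell(x)$ for every coherent $x$, and no other profile is an equilibrium. To obtain (i), start at $o$ and add the members of $\sigma\in K$ one at a time using (E). For (ii), an equilibrium $x$ is coherent, so $\tau(x)\in K$. If some $\sigma\in K$ improved on $\tau(x)$, then (E) would give a profitable deviation from $x$. ∎

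Closed families, unlike economies, can be merged by taking unions. The second lemma exploits this. Its hypothesis is the contraction condition of Chernoff (1954), and its proof is an elimination argument of a kind familiar in choice theory.

**Lemma 2.** *Suppose that each closed family $K$ is assigned a nonempty set $E(K)\subseteq K$, and that $E(K)\cap K'\subseteq E(K')$ whenever $K'\subseteq K$. Then some ranking has $\operatorname{top}K\in E(K)$ for every closed family $K$.*

*Proof.* First take finitely many closed families. Their union $U_1$ is closed. Choose $\tau_1\in E(U_1)$ and set aside the families that contain $\tau_1$. Let $U_2$ be the union of the remaining families, choose $\tau_2\in E(U_2)$, and continue. Each round sets aside at least one family, and the teams $\tau_l$ are distinct.

Rank $\tau_1\succ\tau_2\succ\cdots$ and put all other teams below these. A family $K$ set aside in round $l$ contains $\tau_l$ and none of $\tau_1,\dots,\tau_{l-1}$. Hence $\operatorname{top}K=\tau_l\in E(U_l)\cap K\subseteq E(K)$.

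Now let $\mathcal T$ be the set of all teams. The rankings form a closed subset of $\{0,1\}^{\mathcal T\times\mathcal T}$, which is compact by Tychonoff's theorem. Each requirement $\operatorname{top}K\in E(K)$ involves finitely many coordinates, so it defines a closed set. Any finitely many of these sets have a ranking in common, and therefore all of them do. ∎

*Proof of Theorem 1.* (a) $\Rightarrow$ (b). The economy of Lemma 1 has an equilibrium, and its team is stable in $K$.

(b) $\Rightarrow$ (c). Apply Lemma 2 with $E(K)$ the set of stable elements of $K$. If $\sigma$ improves on $\tau$, then $\tau$ is not stable in $\langle\tau,\sigma\rangle$. Hence $\operatorname{top}\langle\tau,\sigma\rangle\succ\tau$.

(c) $\Rightarrow$ (d). If a deviation from $x$ to $y$ is profitable, then $\tau(y)$ improves on $\tau(x)$. All sub-teams of these two teams lie in $\tau(X)$, so by (c) $\tau(x)$ is not its top.

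(d) $\Rightarrow$ (a). The finite set $\tau(X)$ has a top. ∎

To recover DPT's Theorems 1 and 3, take the potential of Hart and Mas-Colell (1989),
$$P(S,v)=\sum_{\emptyset\ne T\subseteq S}\frac{(|T|-1)!\,(|S|-|T|)!}{|S|!}\,v(T),$$
which satisfies $Sh_i(\tau)=P(\tau)-P(\tau_{-i})$. Every improvement under $ES^\alpha$ raises $\alpha P+(1-\alpha)w/n$. Ranking teams by this number, with ties broken arbitrarily, gives (c).

The same lemmas characterize guaranteed shares.

**Corollary 1.** *A balanced scheme guarantees the share $\rho\in(0,1]$ if and only if there is a ranking such that, for every closed family $K$, the team $\operatorname{top}K$ is stable in $K$ and has surplus at least $\rho\max_K w$.*

*Proof.* Given such a ranking, take $K=\tau(X)$. Conversely, let $E(K)$ consist of the stable elements of $K$ with surplus at least $\rho\max_Kw$. The economy of Lemma 1 has $f^*\ge\max_Kw$, so the guarantee makes $E(K)$ nonempty. The contraction condition holds, and Lemma 2 applies. ∎

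**Example 1** (liability cannot be dropped from Theorem 1). Let $n=2$, and give each member $i$ of a team the *type* $\lfloor v(\{i\})\rfloor \bmod 3$. Non-members get $0$ and a sole member gets $1$. A member of a pair gets $3$ if the two types agree, $2$ if her type is her partner's plus one modulo $3$, and $1$ otherwise.

Every economy has an equilibrium. If the agents have actions of a common type, they play them. If not, one agent has at most one type available. She becomes active if she can, and the other best responds.

Yet (b) fails. Take the family generated by the six pairs with distinct values $v(\{1\}),v(\{2\})\in\{0,1,2\}$ and with $v(\{1,2\})=0$. In each pair, the agent paid $1$ gains by moving to the third type. In each smaller team, a non-member gains by entering.

## 4 Equilibrium efficiency in a free economy

Dividing the surplus equally among all $n$ agents makes every optimum an equilibrium, but it pays agents who stay out. We now determine what can be guaranteed when only participants are paid.

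Let $r\in(1,2)$ solve $r^{n+1}=r+1$, and put
$$\rho_n=\frac r{1+r}=r^{-n}.$$
This is the unique root in $(0,1)$ of $\rho^{n+1}=(1-\rho)^n$, and it lies in $(1/2,2/3)$. We have $\rho_2\approx0.570$ and $\rho_3\approx0.550$, and $\rho_n$ decreases to $1/2$.

**Theorem 2.** *There is a balanced pay scheme that guarantees the share $\rho_n$. No balanced pay scheme guarantees a larger share.*

The two statements are Lemmas 3 and 4 below.

### 4.1 A scheme that attains the bound

The scheme promises wages based on the best that any sub-team could produce. An agent who joins last must cover the resulting shortfall. Give agent $i$ the grid $\Lambda_i=\{r^{i+nk}:k\in\mathbb Z\}$. The grids are disjoint.

**Wages.** For $i\in S$ and $t\ge0$ we define a wage $c_i^S(t)$. If $|S|\ne2$, put $c_i^S(t)=t/|S|$. If $S=\{i,j\}$, put
$$\big(c_i^S(t),c_j^S(t)\big)=\begin{cases}(\rho_nt,\ (1-\rho_n)t)&\text{if }t\in\Lambda_i,\\ ((1-\rho_n)t,\ \rho_nt)&\text{if }t\in\Lambda_j.\end{cases}$$
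Interpolate linearly between consecutive points of $\Lambda_i\cup\Lambda_j$, and set both wages to $0$ at $t=0$. Consecutive points $t<t'$ satisfy $t'\ge rt$, so $\rho_nt\le(1-\rho_n)t'$. Thus, for every nonempty $S$, wages are nonnegative, nondecreasing in $t$, and sum to $t$.

**Level.** In a team $(S,v)$, the *grade* of $T\subseteq S$ is $v(T)$, with one exception. If $T=\{i\}$ and $v(T)>0$, the grade is $v(T)$ rounded up to $\Lambda_i$. The *level* $t$ of the team is its largest grade. Hence $t\ge0$ and $t\ge v(S)$.

**Chain.** Fix a list of the nonempty subsets of $N$. If $t=0$, the chain is empty. If $t>0$, let $T_1$ be the first listed subset of $S$ with grade $t$. Given $T_k$, call $j\in S\setminus T_k$ *admissible* if
$$v(T_k\cup\{j\})>\sum_{i\in T_k}c_i^{T_k\cup\{j\}}(t).\tag{1}$$
Let $j_{k+1}$ be the smallest admissible agent, and put $T_{k+1}=T_k\cup\{j_{k+1}\}$. Stop when nobody is admissible. This gives the chain $T_1\subset\dots\subset T_m$.

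**Pay.** Each member receives $c_i^S(t)$ less her part of the shortfall $t-v(S)\ge0$. If $S\setminus\{j\}$ belongs to the chain for some $j\in S$, this agent, who is unique, bears the whole shortfall. Otherwise the members bear it equally. Non-members get zero.

We call this the *wage scheme*. It is balanced, and it never pays a member more than her wage.

**Lemma 3.** *The wage scheme guarantees the share $\rho_n$.*

*Proof.* Fix an economy. Let $t^*$ be the largest level of a team formed in it, so that $t^*\ge f^*$. If $t^*=0$, then $f\le0$ and $o$ is an equilibrium with surplus $f^*=0$. Assume $t^*>0$.

**Step 1: choice of a profile.** Give each profile of level $t^*$ the word $(T_1,j_2,\dots,j_m,\infty)$ read from its chain. Compare words lexicographically, using the fixed list for the first letter and the usual order for the others. From now on, $W=(T_1,j_2,\dots,j_m,\infty)$ is the smallest word that occurs, and $S=T_m$.

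If $y$ has level $t^*$ and word $W$, then so does $y^S$. We can therefore choose $x$ to maximize $f$ among the profiles with level $t^*$, word $W$ and active set $S$.

We will use the following fact:

> (P) If $y$ agrees with $x$ on $T_k$, then $y$ has level $t^*$ and its word begins with $(T_1,j_2,\dots,j_k)$.

Indeed, $T_1$ has grade $t^*$ at $y$. So $y$ has level $t^*$, and its first letter is no later than $T_1$. By minimality of $W$, that letter is $T_1$. If the first $l<k$ letters agree with those of $W$, then $j_{l+1}$ is admissible at $y$. The next letter is thus at most $j_{l+1}$, and minimality again gives equality.

**Step 2: $x$ is an equilibrium.** Every agent falls under one of four cases.

*An inactive agent $j$.* Suppose she enters, leading to $y$. By (P) and minimality, $y$ has word $W$. Hence $S=N^y\setminus\{j\}$ is in its chain and $j$ is not admissible. She bears the shortfall and receives
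$$f(y)-\sum_{i\in S}c_i^{S\cup\{j\}}(t^*)\le0.$$

*An active agent $i$ who is paid her full wage.* She receives $c_i^S(t^*)\ge0$, and withdrawing yields $0$. Any other deviation keeps the active set $S$ and gives a level $t\le t^*$. It pays her at most $c_i^S(t)\le c_i^S(t^*)$. This case covers all members other than $j_m$ when $m\ge2$. It covers all members when $m=1$ and $|S|\ge2$, since then $f(x)=t^*$.

*The agent $j=j_m$, when $m\ge2$.* She receives $f(x)-C$, where $C=\sum_{i\in T_{m-1}}c_i^S(t^*)$. This is positive by (1), so she does not withdraw. If she moves to another active action, leading to $y$, then (P) shows that $y$ has level $t^*$ and that $T_{m-1}$ is in its chain. She receives $f(y)-C$. If $f(y)>f(x)$, she is admissible at $y$, so $y$ has word $W$ and active set $S$. This contradicts the choice of $x$.

*The sole member, when $|S|=1$.* She receives $f(x)>0$. A deviation to $y$ with $f(y)>f(x)$ would have level $t^*$, word $W$ and active set $S$. This is the same contradiction.

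**Step 3: the surplus.** If $m=1$ and $|S|\ge2$, then $f(x)=t^*$. If $|S|=1$, rounding gives $f(x)>r^{-n}t^*=\rho_nt^*$.

If $m\ge2$, then $f(x)>C$. When $|S|=2$, we have $T_1=\{i\}$ for some $i$ and $t^*\in\Lambda_i$, so $C=\rho_nt^*$. When $|S|\ge3$, we have $C\ge\frac23t^*>\rho_nt^*$.

In all cases $f(x)\ge\rho_nt^*\ge\rho_nf^*$. ∎

**Example 2** (a potential is not necessary). Let $n\ge3$. Consider the teams whose chain is nonempty and leaves out at least two members. At these teams, the proof of Lemma 3 uses only that no member is paid more than her wage. Any balanced change of pay at such teams that respects the wages therefore preserves the guarantee.

Let agent 1 have one active action, let agents 2 and 3 have active actions $1$ and $2$, and let the others have none. Alone, agent 1 produces $30$, and agent $i\in\{2,3\}$ produces $x_i$. Every pair produces $0$, and all three together produce $18$. At the four profiles where all three are active, the chain is just $\{1\}$ and each wage is at least $10$.

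Change pay at these four teams to $(6,8,4)$ if $x_2=x_3$, and to $(6,4,8)$ otherwise. Nobody wants to withdraw, and agents 2 and 3 play matching pennies. None of the four profiles is an equilibrium, and no profitable deviation leaves them. So this scheme guarantees an equilibrium, and even the share $\rho_n$, although the game has no generalized ordinal potential and is not weakly acyclic.

### 4.2 No balanced scheme does better

**Lemma 4.** *If a balanced scheme guarantees the share $\rho$, then $\rho\le\rho_n$.*

*Proof.* A guarantee of one share implies every smaller one, so we may assume $1/2<\rho<1$. Take the ranking of Corollary 1.

Call a team $\lambda$ *leading* if $\lambda=\operatorname{top}\langle\lambda\rangle$. For such a team put
$$\mathcal D(\lambda)=\{\sigma:\operatorname{top}\langle\sigma\rangle\preceq\lambda\},\qquad \mu(\lambda)=\sup_{\sigma\in\mathcal D(\lambda)}w(\sigma).$$
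If $\sigma\in\mathcal D(\lambda)$, then $\operatorname{top}\langle\lambda,\sigma\rangle=\lambda$. By Corollary 1,
$$\text{no element of }\mathcal D(\lambda)\text{ improves on }\lambda,\qquad w(\lambda)\le\mu(\lambda)\le w(\lambda)/\rho.\tag{2}$$
Corollary 1 also shows that a team is leading if its surplus is positive and all its proper sub-teams have surplus zero.

Let $A_i(a)$ be the team with sole member $i$ and surplus $a$. Let $Q_{ij}(a,z)$ be the team with members $i,j$ and
$$v(\{i\})=a,\qquad v(\{j\})=0,\qquad v(\{i,j\})=z.$$
Put $L_i=\{\mu(A_i(a)):a>0\}$. By (2), $L_i$ meets every interval $[a,a/\rho]$ with $a>0$.

**Step 1.** *If $t\in L_i$, $j\ne i$ and $t'>t$, then $\phi_i(Q_{ij}(0,t'))\ge\rho t$.*

Let $\lambda=A_i(a)$ have $\mu(\lambda)=t$. Take $0<z<\rho t$ and put $\sigma=Q_{ij}(a,z)$. Choose $\kappa\in\mathcal D(\lambda)$ with $\rho\,w(\kappa)>z$.

The top of $\langle\sigma,\kappa\rangle$ has surplus greater than $z$. It is therefore not $\sigma$, $A_j(0)$ or the empty team. So it is $\lambda$ or a sub-team of $\kappa$, and in either case it ranks no higher than $\lambda$. Hence $\sigma\in\mathcal D(\lambda)$. Since $\sigma_{-j}=\lambda_{-j}$, (2) gives $\phi_j(\sigma)\le\phi_j(\lambda)=0$. Balance then gives $\phi_i(\sigma)\ge z$.

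The team $\delta=Q_{ij}(0,t')$ is leading, and its surplus exceeds $\mu(\lambda)$. So $\delta\notin\mathcal D(\lambda)$, which means $\delta\succ\lambda$. Thus $\sigma\in\mathcal D(\delta)$. Since $\sigma_{-i}=A_j(0)=\delta_{-i}$, (2) gives $\phi_i(\delta)\ge\phi_i(\sigma)\ge z$. Now let $z$ increase to $\rho t$.

**Step 2.** *Put $q=\rho/(1-\rho)$. If $i\ne j$, $t\in L_i$, $s\in L_j$ and $t\le s$, then $s\ge qt$.*

For $t'>s$, apply Step 1 to both members of $Q_{ij}(0,t')=Q_{ji}(0,t')$. Balance gives $t'\ge\rho t+\rho s$. Letting $t'$ decrease to $s$ proves the claim. By taking limits, any two positive points in the closures of $L_i$ and $L_j$ also differ by a factor of at least $q$.

**Step 3.** Put $b_j=\inf(L_j\cap[1,\infty))$ for each $j$. Choose $i$ with $b_i$ largest, and put $b_0=\sup(L_i\cap(0,1))>0$. The set $L_i$ misses the interval $(b_0,b_i)$, but it meets every $[a,a/\rho]$. Hence $b_i\le b_0/\rho$.

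List $b_0$, then the numbers $b_j$ with $j\in N\setminus\{i\}$ in increasing order, then $b_i$. These $n+1$ numbers are nondecreasing, and neighbors lie in the closures of the sets of different agents. Step 2 gives $b_i\ge q^nb_0$.

Therefore $q^n\le1/\rho$. This is $\rho^{n+1}\le(1-\rho)^n$, that is, $\rho\le\rho_n$. ∎

The bound remains valid if the guarantee is required only for technologies $f\ge0$. To see this, work only with teams whose values are nonnegative, and in Lemma 1 put $f=0$ at profiles that are not coherent. If $\max_Kw>0$, the guaranteed equilibrium has positive surplus, so it is coherent. If $\max_Kw=0$, the empty team is stable. The proofs of Corollary 1 and Lemma 4 then go through unchanged.

## 5 A free economy with principles of justice

The wage scheme uses the agents' names, and it may pay a member who adds nothing. The next result shows that a guarantee of $\rho_n$ requires both features. Recall that an equilibrium is *strong* if no group has a joint deviation that strictly benefits all its members.

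**Theorem 3.** *Consider balanced pay schemes.*

1. *The largest share guaranteed by a scheme satisfying unproductivity is $1/n$. One such scheme gives every economy a strong equilibrium with surplus at least $f^*/n$.*
2. *A scheme that satisfies anonymity, or marginality, or continuity guarantees no positive share.*

*Proof.* See the Appendix. ∎

The scheme in part 1 is the greedy procedure of Dutta and Ray (1989), applied to teams that need not be convex. It uses names only to break ties. Part 2 applies to $Sh$, so DPT's existence theorem cannot be supplemented by any positive worst-case share.

## 6 Some applications

### 6.1 Pooling losses in a firm

Call a nonempty team *distressed* if every member has negative Shapley pay. Suppose a firm uses $Sh$, except that a distressed team divides its loss among its members in any way that gives each a nonpositive amount. Every such scheme guarantees an equilibrium.

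To check condition (c), rank teams by $P$, breaking ties arbitrarily, and let $\sigma$ improve on $\tau$. If some member $i$ of $\tau$ has negative Shapley pay, then $P(\tau_{-i})>P(\tau)$. Otherwise the deviating agent is paid at least zero at $\tau$, and hence a positive amount at $\sigma$. Neither team is then distressed, so $P(\sigma)>P(\tau)$.

Dividing these losses equally preserves balance, anonymity and unproductivity. Marginality is therefore not needed for existence, even when the other three principles are kept.

### 6.2 Surplus distribution between two workers

The economy behind DPT's Table 4 has reference point $(a_1,b_1)$ and the following technology.

| | $b_1$ | $b_2$ | $b_3$ | $b_4$ |
|---|---|---|---|---|
| $a_1$ | 0 | 0 | 12 | 6 |
| $a_2$ | 13 | 0 | 2 | 1 |
| $a_3$ | 3 | 13 | 7 | 1 |

Under $Sh$, the only equilibrium is $(a_2,b_3)$, with surplus $2$.

Under the wage scheme, $r\approx1.325$. When worker 1 plays $a_2$, her output of $13$ is rounded up to $r^{11}\approx22.05$, which is the highest level in the economy. Her wage in a pair is then $r^9\approx12.56$. If worker 2 entered, he would have to cover this wage from a surplus of at most $2$, so he stays out. Worker 1 cannot earn more than $13$ alone. Thus $(a_2,b_1)$ is an equilibrium, and it attains the maximal surplus.

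## 7 Contributions to the related literature

The model and the question come from DPT. Their existence theorem belongs to a line of work that links the Shapley value to potential games (Hart and Mas-Colell, 1989; Monderer and Shapley, 1996; Ui, 2000). These results give sufficient conditions for equilibrium existence. Theorem 1 gives an exact one for all schemes satisfying liability.

The closest necessity results are those of Chen, Roughgarden and Valiant (2010), Marden and Wierman (2013), and Gopalakrishnan, Marden and Wierman (2014). In their models, agents choose sets of resources and add up the shares they receive at each. The last of these papers shows, for any fixed local welfare functions, that only rules equivalent to generalized weighted Shapley values guarantee an equilibrium, so that a potential is necessary. Their results and ours do not imply each other. In a free economy the scheme is applied once, to the total surplus, so pay need not be additive across resources. Many more schemes then guarantee an equilibrium, and Example 2 shows that a potential is no longer necessary. We know of no earlier characterization in this setting.

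Our guaranteed share is the reciprocal of the worst-case price of stability (Anshelevich et al., 2008). Holmström (1982) and Legros and Matthews (1993) study the conflict between budget balance and efficiency when effort is hidden. Marden and Wierman (2013) show that, in their model, local, scalable and budget-balanced rules cannot always make the optimum an equilibrium. More recently, Anagnostides et al. (2026) prove existence and a price of anarchy near $2$ for a rule that divides a fixed budget, with small private costs and monotone submodular values. Theorem 2 concerns a different model, in which the surplus itself is divided and the technology is arbitrary. It finds the optimal constant for each $n$. The lexicographic argument behind Theorem 3 is of the type developed by Harks, Klimm and Möhring (2013).

## 8 Conclusion

For pay schemes that depend only on the current team and satisfy liability, guaranteeing an equilibrium is equivalent to having one ranking of teams that selects an equilibrium in every finite economy. The Shapley potential supplies one such ranking. Among balanced schemes, a different choice secures more than half of the maximal surplus, and $\rho_n$ is the exact limit.

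These results have two limitations. The ranking in the necessity proof comes from compactness, and we do not claim that it has a real-valued representation. Also, the guaranteed shares concern the best equilibrium, which Example 2 shows that agents need not reach by profitable deviations alone.

## Appendix

**Proof of Theorem 3.**

**Part 1, the scheme.** Given a team $(S,v)$, extend $v$ to all subsets of $N$ by $v(T)=v(T\cap S)$. Fix a list of the nonempty subsets of $N$, and put $R_0=\emptyset$. While $R_{k-1}\ne N$, let $B_k$ be the first listed nonempty set $B\subseteq N\setminus R_{k-1}$ that maximizes
$$\frac{v(R_{k-1}\cup B)-v(R_{k-1})}{|B|}.$$
Let $p_k$ be the maximum. Pay $p_k$ to each agent in $B_k$, and put $R_k=R_{k-1}\cup B_k$. The payments sum to $v(N)=v(S)$. Since $B_k\cup B_{k+1}$ was a candidate at stage $k$, we have $p_k\ge p_{k+1}$.

Suppose that all marginal contributions of some $i\in B_k$ are zero. Then $\{i\}$ was a candidate with value $0$, so $p_k\ge0$. If $p_k>0$, then $B_k\setminus\{i\}$ would be nonempty and would have a larger value, which is impossible. So $i$ is paid zero. This applies in particular to non-members. The scheme therefore satisfies balance and unproductivity.

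**Part 1, the equilibrium.** Give each profile the word $(p_1,B_1,p_2,B_2,\dots)$. Compare words lexicographically, preferring larger numbers and earlier sets. Every word exhausts $N$, so none is a proper prefix of another. Let $x$ have the best word.

Suppose a group $G$ deviates to $y$ and all its members gain strictly. Use primes for the word of $y$. Let $B_k$ be the first block of $x$ that meets $G$. Then $x$ and $y$ agree on $R_{k-1}$.

If the two words agree before some stage $l<k$, then $B_l$ is a candidate at stage $l$ for $y$, with value $p_l$. So $(p'_l,B'_l)$ is at least as good as $(p_l,B_l)$, and by the choice of $x$ the two are equal. By induction, the words agree before stage $k$.

An agent in $B_k\cap G$ is therefore paid $p'_l\le p'_k$ at $y$, for some $l\ge k$. She gains, so $p'_k>p_k$. This contradicts the choice of $x$. Hence $x$ is a strong equilibrium.

Anyone can obtain zero by withdrawing, so all payments at $x$ are nonnegative and $f(x)\ge p_1$. At a maximizer of $f$, the candidate $B=N$ has value $f^*/n$. Since $x$ has the best word, $p_1\ge f^*/n$.

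**Part 1, the bound.** Let $\phi$ satisfy balance and unproductivity. Consider the team with members $N$, with $v(N)=1$, and with all other values zero. Some agent $i$ is paid at most $1/n$ there. Fix $z\in(1/n,1)$.

Give every agent an active action $e$, and give $i$ a second active action $e'$. Put $f=1$ if everyone plays $e$, put $f=z$ whenever $i$ plays $e'$, and put $f=0$ otherwise. When $i$ plays $e'$, all others are inactive or unproductive, so she is paid $z$. The profile where everyone plays $e$ is thus not an equilibrium. Every equilibrium has surplus at most $z$, while $f^*=1$. Now let $z$ decrease to $1/n$.

**Part 2.** Suppose that a balanced scheme guarantees $\rho>0$, and fix $0<\varepsilon<\rho/4$. Write $(a,b,z)$ for the team with members $1,2$ and values $v(\{1\})=a$, $v(\{2\})=b$, $v(\{1,2\})=z$. Associate with it the economy in which agents 1 and 2 have one active action each and the others have none.

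It suffices to find a team $(a,b,2\varepsilon)$ with $a+b\ge1$ that pays $\varepsilon$ to each member. In its economy, a profile with exactly one active agent is not an equilibrium, because the other agent would enter. Every equilibrium then has surplus at most $2\varepsilon<\rho/2\le\rho f^*$, a contradiction.

*Anonymity.* Take $(1,1,2\varepsilon)$.

*Marginality.* Put $d=z-a-b$. Agent 1's marginal contributions are $a$ and $a+d$, so her pay is a function $F(a,d)$. Likewise, agent 2's pay is a function $H(b,d)$. Balance gives
$$F(a,d)-a=b+d-H(b,d).$$
Both sides are therefore a function $g(d)$ of $d$ alone. Take $d=-1$, $a=\varepsilon-g(-1)$ and $b=\varepsilon+1+g(-1)$. Then $z=2\varepsilon$, $a+b>1$, and each member is paid $\varepsilon$.

*Continuity.* In the economy of $(1,0,2\varepsilon)$, the only profile with surplus at least $\rho$ has agent 1 alone active. It must be an equilibrium, so $\phi_2(1,0,2\varepsilon)\le0$. In the same way $\phi_1(0,1,2\varepsilon)\le0$, so $\phi_2(0,1,2\varepsilon)\ge2\varepsilon$. By the intermediate value theorem, some team $(a,1-a,2\varepsilon)$ pays $\varepsilon$ to agent 2, and hence $\varepsilon$ to agent 1. ∎
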